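# Support Vector Machine Soft Margin Classifiers: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main error bound of Chen, Wu, Ying and Zhou (2004) for the $q$-norm soft margin classifier with offset. It rests on two observations. A large offset is invisible after projection onto $[-1,1]$, so the offset of a minimizer never has to be bounded. A failure of the bound puts a risk and its empirical counterpart on opposite sides of a fixed interval, so Chernoff's inequality suffices and no ratio inequality is needed. The proof covers all minimizers and gives the original constants with room to spare. An example shows that the original statement needs a restriction on the regularization parameter, which is implicit in its proof.

**Keywords:** support vector machine, $q$-norm soft margin classifier, offset, projection operator, Chernoff bound

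## 1. Introduction

This paper concerns the support vector machine (SVM) $q$-norm soft margin classifier with $1<q<\infty$. Our aim is to prove the main result of Chen et al. (2004, Theorem 21) from first principles and in a few steps. We keep their notation.

Fix a compact metric space $X$ and a Borel probability measure $\rho$ on $Z=X\times\{1,-1\}$. A sample $\mathbf z=(x_i,y_i)_{i=1}^m$ consists of $m$ independent draws from $\rho$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $\kappa=\sqrt{\|K\|_\infty}$. Then

$$\|g\|_\infty\le\kappa\|g\|_K,\qquad g\in\mathcal H_K. \tag{1}$$

An element of $\overline{\mathcal H}_K=\mathcal H_K+\mathbb R$ is always taken together with a decomposition $f=f^*+b_f$, where $f^*\in\mathcal H_K$ and $b_f\in\mathbb R$ is the *offset*. For the loss $V(y,s)=(1-ys)_+^q$, the risk and the empirical risk are

$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m V(y_i,f(x_i)).$$

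Let $f_q:X\to[-1,1]$ be the function that minimizes the conditional risk at each point. It minimizes $\mathcal E$ over all measurable functions. Given $C>0$, the classifier is the sign of a function

$$f_{\mathbf z}\in\arg\min_{f\in\overline{\mathcal H}_K}\Big\{\mathcal E_{\mathbf z}(f)+\frac1{2C}\|f^*\|_K^2\Big\}. \tag{2}$$

The sign is unchanged by the following operator, whose use goes back to Bartlett (1998).

**Definition 1** *The projection of $f:X\to\mathbb R$ is $\pi(f)=\max\{-1,\min\{f,1\}\}$.*

Put $\Lambda=q2^{q-1}$, the Lipschitz constant of $(1-s)^q$ on $[-1,1]$. Since $\pi$ does not increase distances, we have

$$V(y,\pi(f)(x))=\min\{V(y,f(x)),2^q\},\qquad |V(y,\pi(f)(x))-V(y,\pi(g)(x))|\le\Lambda\|f-g\|_\infty. \tag{3}$$

**Definition 2** *For an arbitrary regularizing function $f_{K,C}\in\overline{\mathcal H}_K$, the regularized risk and the regularization error are*

$$\Delta=\mathcal E(f_{K,C})+\frac1{2C}\|f_{K,C}^*\|_K^2,\qquad \mathcal D(C)=\Delta-\mathcal E(f_q).$$

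Thus $0\le\mathcal D(C)\le\Delta$. The error bound also involves the constants

$$\mathcal E_0=\inf_{b\in\mathbb R}\{\mathcal E(b)-\mathcal E(f_q)\},\qquad \widetilde\kappa=\frac{\mathcal E_0}{1+\kappa q4^{q-1}}. \tag{4}$$

As in Chen et al. (2004), we assume $\widetilde\kappa>0$.

**Definition 3** *Let $\mathcal B$ be the unit ball of $\mathcal H_K$, and let $\mathcal N(\mathcal B,\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ that cover it. Set*

$$\mathcal N(\eta)=\Big\{\Big(\kappa+\frac1{\widetilde\kappa}\Big)\frac1\eta+1\Big\}\mathcal N(\mathcal B,\eta).$$

The function $\mathcal N$ is nonincreasing. Finally, put $\theta_M=1$ for $M>0$ and $\theta_0=0$.

**Theorem 4** *Let $C>0$, $\varepsilon>0$ and $0<\beta\le1$. Let $f_{K,C}\in\overline{\mathcal H}_K$ satisfy $V(y,f_{K,C}(x))\le M$ almost surely. With confidence at least $1-F(\varepsilon)$, every minimizer in (2) satisfies*

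$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_q)\le(1+\beta)(\varepsilon+\mathcal D(C)). \tag{5}$$

*Here*

$$F(\varepsilon)=\exp\Big\{-\frac{m\varepsilon^2}{2M(\Delta+\varepsilon)}\Big\}+\mathcal N\Big(\frac{\beta(\varepsilon+\mathcal D(C))^{3/2}}{q2^{q+3}\Sigma}\Big)\exp\Big\{-\frac{3m\beta^2(\mathcal D(C)+\varepsilon)^2}{2^{q+9}(\Delta+\varepsilon)}\Big\}, \tag{6}$$

*the first term is read as $0$ when $M=0$, and*

$$\Sigma=\sqrt{\max\{2C,1\}(\Delta+\varepsilon)(\Delta+\theta_M\varepsilon)}. \tag{7}$$

For $C\ge1/2$ this is Theorem 21 of Chen et al. (2004), with identical constants. They write $2C$ in place of $\max\{2C,1\}$. Their statement does not mention the condition $C\ge1/2$, but their proof uses it through their Proposition 4. Section 2 shows that the formula with $2C$ is false for small $C$, so some modification such as (7) is necessary there.

The idea of the proof is as follows. Inequality (5) asks that the risk of $\pi(f_{\mathbf z})$ lie below a level that does not depend on the sample. With high probability, comparison with $f_{K,C}$ puts its empirical risk below a smaller such level. It is therefore enough to show that no function in a finite net has its two risks on opposite sides of one fixed interval. Section 3 bounds this probability for a single function, Section 4 constructs the net, and Section 5 combines the two.

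## 2. Demonstrating with a Two-Point Distribution

We first illustrate the roles of the offset and of the parameter $C$, and then compare our argument with earlier ones. The proof of Theorem 4 does not use this section.

**Example 1** *Let $X=\{1,-1\}$ and $K(x,x')=xx'$, and let $\rho$ be uniform on $\{(1,1),(-1,-1)\}$. Take $q=8$, $m=1$, $f_{K,C}=0$, $M=\beta=1$ and $\varepsilon=31$.*

(a) *The offsets of the minimizers in (2) are unbounded, but all minimizers have the same projection.*

(b) *If $\max\{2C,1\}$ is replaced by $2C$ in (7), the assertion of Theorem 4 fails for small $C$, whichever minimizer is chosen.*

**Proof** The objective in (2) vanishes exactly at the constants $b$ with $y_1b\ge1$. Each of them projects to the constant $y_1$. This gives (a).

Here $f_q(x)=x$, $\mathcal E(f_q)=0$ and $\mathcal E_0=\mathcal D(C)=\Delta=1$. The left side of (5) is $2^8/2=128$ and the right side is $64$, so (5) fails with probability one. Now take $\Sigma=32\sqrt{2C}$ and let $C\to0$. The argument of $\mathcal N$ in (6) tends to infinity, so this factor tends to $1$. Hence

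$$F(\varepsilon)\to e^{-961/64}+e^{-3/4096}<10^{-6}+0.9993<1,$$

and the asserted confidence is positive for small $C$. ■

The proof in Chen et al. (2004) has three parts that we replace.

- They select suitable minimizers of the empirical and population problems and bound their offsets (Lemmas 15 and 16). We use instead the phenomenon in part (a): projection does not distinguish between large offsets.
- They decompose the error (Proposition 2), derive a ratio inequality from Bernstein's inequality (Lemma 18), make it uniform (Lemma 19), and solve a quadratic inequality for the unknown risk. We use Chernoff's inequality with fixed thresholds, so the unknown risk never enters a deviation bound.
- They obtain the constant $\widetilde\kappa$ by studying the population minimizer (Proposition 4, using Lemmas 16 and 17). We obtain it directly from (3), and no population minimizer appears.

Error decomposition followed by a ratio inequality has remained a standard route; see Wu and Zhou (2005), Cucker and Zhou (2007), and Lin, Zeng and Chang (2017). Other approaches use localized empirical processes (Steinwart, Hush and Scovel, 2006; Steinwart and Scovel, 2007; Lecué and Mendelson, 2012) or local entropy and peeling (Zhivotovskiy, 2017). These methods prove different bounds, which in many settings give better rates. We claim no new rates here.

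Our tools are classical. The comparison with $f_{K,C}$ in Step 1 of Section 5, and the product of a cover of $\mathcal B$ with a grid of offsets, are taken from Chen et al. (2004). Lemma 5 is a form of the bounds of Chernoff (1952) and Hoeffding (1963). Testing a finite cover against fixed thresholds is familiar from PAC learning, for instance Benedek and Itai (1991). An analogous reduction of large biases, for ReLU networks, appears in Li et al. (2026, Lemma 8). Our contribution is to show that these elementary devices give the whole theorem.

## 3. Comparison of Means

The following lemma is the only concentration inequality we need.

**Lemma 5** *Let $M>0$ and $0<u<v$. Let $\xi$ be a random variable with $0\le\xi\le M$ almost surely and mean $\mu$, and let $\bar\xi$ be the average of $m$ independent copies of $\xi$. Each of the events*

$$\{\mu\le u,\ \bar\xi\ge v\}\qquad\text{and}\qquad\{\bar\xi\le u,\ \mu\ge v\}$$

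*has probability at most $\exp\{-m(v-u)^2/(2Mv)\}$.*

**Proof** By scaling, take $M=1$. Put $(a,b)=(u,v)$ for the first event and $(a,b)=(v,u)$ for the second, and let $w=b/a$. We may assume that the condition on $\mu$ holds, since otherwise the event is empty. In both cases $(w-1)\mu\le(w-1)a=b-a$, so convexity of $s\mapsto w^s$ gives

$$E(w^\xi)\le1+(w-1)\mu\le e^{b-a}.$$

The event implies $w^{m\bar\xi}\ge w^{mb}$. By Markov's inequality its probability is at most $e^{-mI}$, where

$$I=b\log\frac ba-b+a=\int_u^v\frac{|b-s|}{s}\,ds\ge\frac{(v-u)^2}{2v}.\qquad ■$$

## 4. Absorbing the Offset

The projections of all functions with $\|f^*\|_K\le R$ have a finite net, even though their offsets range over the whole real line.

**Lemma 6** *Let $R\ge\widetilde\kappa$ and $\eta>0$. There is a set $G$ of at most $\mathcal N(\eta)$ continuous functions from $X$ to $[-1,1]$ with the following property. For each $f\in\overline{\mathcal H}_K$ with $\|f^*\|_K\le R$, some $g\in G$ satisfies $\|\pi(f)-g\|_\infty\le2R\eta$.*

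**Proof** Put $B=1+\kappa R$. By (1), $\pi(f^*+b)\equiv1$ for all $b\ge B$, and $\pi(f^*+b)\equiv-1$ for all $b\le-B$. So it suffices to treat $|b_f|\le B$.

Let $g_i$ be the centers of a minimal $\eta$-cover of $\mathcal B$. Divide $[-B,B]$ into

$$\Big\lceil\frac{B}{R\eta}\Big\rceil\le\Big(\kappa+\frac1{\widetilde\kappa}\Big)\frac1\eta+1$$

equal intervals, with midpoints $b_j$. Then $f^*$ is within $R\eta$ of some $Rg_i$, and $b_f$ is within $R\eta$ of some $b_j$. Take $G=\{\pi(Rg_i+b_j)\}_{i,j}$. ■

The condition $R\ge\widetilde\kappa$ serves only to express the size of $G$ through $\mathcal N$. It is checked as follows.

**Lemma 7** *If some $f\in\overline{\mathcal H}_K$ has $\|f^*\|_K\le R$ and $\mathcal E(f)\le R^2$, then $R\ge\widetilde\kappa$.*

**Proof** Since $\widetilde\kappa\le\mathcal E(0)=1$, we may assume $R\le1$. The constant $b_f$ is within $\kappa R$ of $f$, so (3) gives

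$$\mathcal E_0\le\mathcal E(\pi(b_f))\le\mathcal E(f)+\Lambda\kappa R\le(1+\kappa q4^{q-1})R.\qquad ■$$

## 5. Convergence of the Soft Margin Classifier

We now apply Lemma 5 twice, once for each term of (6).

**Proof of Theorem 4.** Put

$$L=\Delta+\varepsilon,\qquad t=\beta(\varepsilon+\mathcal D(C)),\qquad R=\sqrt{\max\{2C,1\}(\Delta+\theta_M\varepsilon)}.$$

Then $0<t\le L$, and (5) reads $\mathcal E(\pi(f_{\mathbf z}))\le L+t$. Lemma 7 applied to $f_{K,C}$ gives $R\ge\widetilde\kappa$. Let $G$ be the set from Lemma 6 with $\eta=t/(8\Lambda R)$. It does not depend on the sample.

*Step 1: The empirical risk is at most $L$.* Outside an event of probability at most $\exp\{-m\varepsilon^2/(2ML)\}$, we have

$$\mathcal E_{\mathbf z}(f_{K,C})\le\mathcal E(f_{K,C})+\theta_M\varepsilon. \tag{8}$$

Indeed, if $\mathcal E(f_{K,C})=0$, as happens when $M=0$, then (8) holds almost surely. Otherwise apply Lemma 5 to $\xi=V(y,f_{K,C}(x))$ with $u=\mathcal E(f_{K,C})$ and $v=u+\varepsilon\le L$.

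When (8) holds, comparison with $f_{K,C}$ in (2) shows that every minimizer satisfies $\mathcal E_{\mathbf z}(f_{\mathbf z})+\frac1{2C}\|f_{\mathbf z}^*\|_K^2\le\Delta+\theta_M\varepsilon$. Hence

$$\|f_{\mathbf z}^*\|_K\le R\qquad\text{and}\qquad\mathcal E_{\mathbf z}(\pi(f_{\mathbf z}))\le L.$$

*Step 2: The risk is at most $L+t$.* Suppose that (8) holds and that some minimizer has $\mathcal E(\pi(f_{\mathbf z}))>L+t$. Choose $g\in G$ within $2R\eta=t/(4\Lambda)$ of $\pi(f_{\mathbf z})$. By (3), the losses of these two functions differ by at most $t/4$ everywhere. Therefore

$$\mathcal E_{\mathbf z}(g)\le L+\frac t4\qquad\text{and}\qquad\mathcal E(g)\ge L+\frac{3t}4. \tag{9}$$

For each fixed $g\in G$, the loss lies in $[0,2^q]$, and Lemma 5 applies to the event (9) with $v-u=t/2$ and $v\le2L$. Summing over $G$ and adding the exceptional event of Step 1, we find that (5) holds for all minimizers outside an event of probability at most

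$$\exp\Big\{-\frac{m\varepsilon^2}{2ML}\Big\}+\mathcal N\Big(\frac{t}{q2^{q+2}R}\Big)\exp\Big\{-\frac{mt^2}{2^{q+4}L}\Big\}. \tag{10}$$

This is at most $F(\varepsilon)$. Indeed, $2^{-(q+4)}\ge3\cdot2^{-(q+9)}$, and since $\Sigma=R\sqrt L$, the argument of $\mathcal N$ in (6) is

$$\frac{t}{q2^{q+3}R}\sqrt{\frac{\varepsilon+\mathcal D(C)}{L}}\le\frac{t}{q2^{q+2}R}.\qquad ■$$

**Remark 8** *The bound (10) improves on (6): the second exponent is larger by a factor of $32/3$, and the covering radius is at least twice as large. Also, the maximum in (7) was used only to ensure $R\ge\widetilde\kappa$. So the original formula, with $2C$, remains valid for $C<1/2$ whenever $2C(\Delta+\theta_M\varepsilon)\ge\widetilde\kappa^2$.*

## Appendix A. Regularization Error and Approximation in $L^q$

To apply Theorem 4 one needs an estimate of $\mathcal D(C)$. The estimate of Chen et al. (2004, Theorem 25) also has a short proof, which is independent of the argument above. It adapts the usual expansion of a smooth loss at its pointwise minimizer (see Cucker and Zhou, 2007). Below, $\rho_X$ is the marginal of $\rho$ on $X$.

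**Proposition 9** *Let $f:X\to\mathbb R$ be measurable and $d=\|f-f_q\|_{L^q_{\rho_X}}$. Then*

$$\mathcal E(f)-\mathcal E(f_q)\le\begin{cases}d^q,&1<q\le2,\\ \Lambda d\,(2^{q-1}+d^{q-1}),&q>2.\end{cases}$$

**Proof** Fix $x$, and put $p=\rho(y=1|x)$ and $s_0=f_q(x)\in[-1,1]$. The conditional risk $Q(s)=p(1-s)_+^q+(1-p)(1+s)_+^q$ is continuously differentiable and minimal at $s_0$, so $Q'(s_0)=0$.

If $q\le2$, the inequality $|a_+^{q-1}-b_+^{q-1}|\le|a-b|^{q-1}$ gives $|Q'(s)|\le q|s-s_0|^{q-1}$. Hence $Q(s)-Q(s_0)\le|s-s_0|^q$.

If $q>2$, then $|Q'(s)|\le q(2+|s-s_0|)^{q-1}\le\Lambda(2^{q-1}+|s-s_0|^{q-1})$. Hence $Q(s)-Q(s_0)\le\Lambda(2^{q-1}|s-s_0|+|s-s_0|^q)$.

Set $s=f(x)$ and integrate over $X$, using $\|f-f_q\|_{L^1_{\rho_X}}\le d$ in the second case. ■

Adding $\frac1{2C}\|f^*\|_K^2$ and taking the infimum over $f\in\overline{\mathcal H}_K$ gives the $K$-functional bound of Chen et al. (2004, Theorem 26). For $q>2$, only functions with $d\le1$ matter in that functional, because $f=0$ has $d\le1$ and no penalty.
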